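\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\title{The largest singular values of a deep product\\of heavy-tailed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x$ be a centred real random variable of unit variance with $\P(|x|>s)\sim c_0s^{-\alpha}$, $2<\alpha<4$. Let $\W=\W_1\dots\W_m$, where the $n\times n$ factors have independent entries distributed as $x/\sqrt n$ and $m$ may grow with $n$. For Gaussian factors and $m=o(n)$, it is known that $s_1^2(\W)$ is asymptotic to $u_m\coloneqq (m+1)^{m+1}/m^m$. We determine what replaces this law for heavy tails. If $m=o(\min(n,n^{\alpha-2}))$, then $s_j^2(\W)/f_m(y_j)\to1$ in probability for each fixed $j$. Here $y_j$ is the $j$-th largest squared entry among all the factors, and $f_m(y)$ equals $u_m$ for $y\le m$ and $y(1+1/y)^{m+1}$ for $y\ge m$. For $3<\alpha<4$ this gives a transition at depth $n^{(4-\alpha)/(\alpha-2)}$, from a Fr\'echet law, through a deformed Fr\'echet law, back to $u_m$. For $2<\alpha<3$ the stable rank collapses at depth $n^{\alpha-2}$. At that depth the squared singular values, divided by $n$, converge in law to a limit which we characterise. At larger, subexponential depths they decay at explicit exponential rates.
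\end{abstract}

\section{Introduction}

The largest singular value of a random matrix can arise in two ways. With light tails it is a collective effect of all the entries and lies at the edge of the limiting spectrum. Geman \cite{Gem80} proved this by the moment method, and a finite fourth moment is the exact condition for almost sure convergence \cite{YBK88,BSY88}. With tails of index $\alpha<4$ it is produced by the single largest entry and has a Fr\'echet limit \cite{Sos04,ABP09}. For one square matrix the two mechanisms compete only at $\alpha=4$, where a deformed Fr\'echet law appears \cite{Dia23,Han24}.

A product of $m$ independent $n\times n$ matrices has a second parameter, its depth $m$. For fixed $m$ and Gaussian factors, the limiting spectrum ends at $u_m=(m+1)^{m+1}/m^m$ \cite{PZ11}, and Nait Saada and Naderi \cite{NN24} adapted Geman's argument to show that $s_1^2\to u_m$ almost surely. Their note, which recalls the role of the fourth moment when $m=1$, is our starting point. For Gaussian factors $u_m$ remains the right location, with Tracy--Widom fluctuations, as long as $m=o(n)$. This is due to Liu, Wang and Wang \cite{LWW23} in the complex case and to Liu and Zou \cite{LZ26} in the real case. A different regime begins at $m\asymp n$ \cite{ABK19,LWW23}, which is also the scale at which light-tailed products change the length of a fixed vector \cite{HN20}. We know of no description of the top singular values when the depth grows and the fourth moment is infinite.

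We give one for real, centred entries of finite variance whose tails follow a power law of index $2<\alpha<4$. Theorem~\ref{thm:1} covers all depths $m=o(\min(n,n^{\alpha-2}))$. An entry whose square $y$ exceeds $m$ creates a squared singular value near $y(1+1/y)^{m+1}$, whichever factor it belongs to, and nothing else leaves the bulk. The threshold is of the type found in \cite{BBP05}, but it rises with the depth. As a result, the two mechanisms compete for every $\alpha\in(3,4)$, at depth $n^{(4-\alpha)/(\alpha-2)}$. For $\alpha<3$ the threshold never catches up with the largest entries, and the outliers begin to interact at depth $n^{\alpha-2}\ll n$. Theorem~\ref{thm:2} identifies the limiting spectrum at that depth and the Lyapunov exponents beyond it. Thus for $2<\alpha<3$ we cover every depth with $\log m=o(n)$. For $\alpha\ge3$ we do not treat depths of order $n$ or more.

High moments are infinite here, so we do not use them. For Theorem~\ref{thm:1} we reveal the product one column at a time and count the eigenvalues that jump over a moving barrier. Barriers for rank-one updates come from \cite{BSS12} and were applied to one sample covariance matrix in \cite{SV13,CT18}. Moving the spectral parameter along a characteristic is familiar from Dyson Brownian motion; see e.g.\ \cite{AH20}. What we add is control that is uniform in the depth and survives the crossings. For Theorem~\ref{thm:2} we follow the Gram matrix of finitely many vectors, as in \cite{New86,LNR22}, and recover the spectrum from it in the manner of \cite{OV96}.

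\section{Theorems and Their Proofs}

Throughout, $x$ is real and
\[
\E x=0,\qquad \E x^2=1,\qquad \P(|x|>s)\sim c_0s^{-\alpha}\quad(s\to\infty),
\]
with $c_0>0$ and $2<\alpha<4$. We put $\kappa\coloneqq\alpha/2\in(1,2)$. The $mn^2$ entries of $\W_1,\dots,\W_m$ are independent copies of $x/\sqrt n$, where $m=m(n)\ge1$. Their squares are $y_1\ge y_2\ge\dots$, and the singular values of $\W=\W_1\dots\W_m$ are $s_1\ge s_2\ge\dots$. If $E_1<E_2<\dots$ are the points of a unit Poisson process on $(0,\infty)$, then classically
\begin{equation}\label{eq:poisson}
(y_j/b)_{j\ge1}\Rightarrow(E_j^{-1/\kappa})_{j\ge1},\qquad b\coloneqq n^{-1}(c_0mn^2)^{1/\kappa},
\end{equation}
in the sense of finite-dimensional laws. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

We shall use three elementary inequalities. Let $\psi(s)\coloneqq\min(|s|,s^2)$. If $X_k$ are martingale differences in a Euclidean space and $\Sigma=\sum_k\E\psi(|X_k|)$, then
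\begin{equation}\label{eq:mart}
\E\psi\Big(\Big|\sum_kX_k\Big|\Big)\le C\Sigma,\qquad \E\max_k|X_1+\dots+X_k|\le C(\Sigma+\sqrt\Sigma).
\end{equation}
To see this, split each $X_k$ at norm $1$, recentre, and estimate the small parts in $L^2$ and the large parts in $L^1$. Next, let $x_i$ be independent copies of $x$, let $a_i$ be deterministic vectors, and put $X=|\sum_ia_i(x_i^2-1)|$ and $\Sigma=\sum_i|a_i|^\kappa$. Then \eqref{eq:mart} and scaling give
\begin{equation}\label{eq:diag}
\E\psi(X)\le C\Sigma,\qquad \P(X>s)\le C\Sigma s^{-\kappa},\qquad \E X\le C\Sigma^{1/\kappa}.
\end{equation}
Finally, two applications of Burkholder's inequality give, for a deterministic matrix $P$ with Frobenius norm $\|P\|_F$,
\begin{equation}\label{eq:off}
\E\Big|\sum_{i\ne l}P_{il}x_ix_l\Big|^\gamma\le C\|P\|_F^\gamma\qquad(0<\gamma<\alpha).
\end{equation}
A quadratic form in the $x_i$ is the sum of its mean, a \emph{diagonal part} as in \eqref{eq:diag}, and an \emph{off-diagonal part} as in \eqref{eq:off}.

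\begin{theorem}\label{thm:1}
Let $2<\alpha<4$ and $m=o(\min(n,n^{\alpha-2}))$. Define
\[
f_m(y)\coloneqq\begin{cases}u_m,&y\le m,\\ y\,(1+1/y)^{m+1},&y\ge m.\end{cases}
\]
Then, for every fixed $j$, $s_j^2/f_m(y_j)\to1$ in probability.
\end{theorem}

\begin{proof}
The assumption on $m$ says that $\max(m,b)=o(n)$. Fix $\eta>0$ and let $y=y(n)$ be deterministic, with
\[
y=o(n),\qquad m/y\le1-\eta,\qquad b/y\le1/\eta.
\]
We will show that w.h.p.
\begin{equation}\label{eq:count}
\#\{i:s_i^2>f_m(y)\}=\#\{i:y_i>y\}
\end{equation}
and
\begin{equation}\label{eq:lower}
s_j^2\ge\big(m/y-o(1)\big)f_m(y).
\end{equation}

These imply the theorem. Indeed, $f_m$ is non-decreasing and $f_m(ay)\le af_m(y)$ for $a\ge1$. Passing to a subsequence, assume that $b/m$ either tends to infinity or stays bounded. Apply \eqref{eq:count} along a geometric progression of ratio $1+\epsilon$, running from $\epsilon b$ to $b/\epsilon$ in the first case and from $(1+\epsilon)m$ to $m/\epsilon$ in the second. If $y_j$ lies in this range, then $s_j^2$ and $f_m(y_j)$ agree up to a factor $1+\epsilon$. If $y_j\le(1+\epsilon)m$ in the second case, then \eqref{eq:count} and \eqref{eq:lower} put both within a factor $1+\epsilon+o(1)$ of $u_m$. By \eqref{eq:poisson}, the other possibilities have small probability when $\epsilon$ is small.

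It remains to prove \eqref{eq:count} and \eqref{eq:lower}. Put
\[
q\coloneqq1/y,\qquad N\coloneqq nq,\qquad z_t\coloneqq q(1+q)^{-t-1}\quad(0\le t\le m).
\]
Then $1/z_m=f_m(y)$, $N\to\infty$, and for large $n$
\[
mq\le1-\eta,\qquad q/3\le z_t\le q,\qquad (q/n)^\kappa\le\frac{C}{mn^2}.
\]
The last bound gives $q\le Cn^{1-2/\kappa}$. We can therefore fix $\gamma\in(2,\alpha)$ and $c\in(0,1/2)$ such that, for large $n$,
\[
\sqrt q+n^{1-\kappa}\log n+n^{1-\gamma/2}\le N^{-c}.
\]

\medskip\noindent\emph{Step 1: the columns of the partial products.}
Let $V_t=\W_1\dots\W_t$, with $V_0=I$. Let $v_{t,i}$ be its columns and let $S_t=V_tV_t^\top$. Fix $K\ge4$, and let $\tau$ be the first $t$ with $q\|S_t\|>K$ or $\Tr S_t>Kn$ (infinite if there is none). Constants may depend on $K$ and $\eta$. For $t<\tau$ we have $\|S_t\|_F/n\le KN^{-1/2}$.

Let $D$ be symmetric and determined by $\W_1,\dots,\W_{t-1}$, with $\|D\|\le1$. We claim that
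\begin{equation}\label{eq:iso}
\E\Big[\big|v_{t,i}^\top Dv_{t,i}-\tfrac1n\Tr DS_{t-1}\big|^\kappa;\,t<\tau\Big]\le CN^{-c},\qquad \E\big[|v_{t,i}|^\alpha;\,t<\tau\big]\le C.
\end{equation}
The difference on the left is a centred quadratic form in the $i$-th column of $\W_t$, with matrix $V_{t-1}^\top DV_{t-1}$. On $\{t<\tau\}$ its modulus is at most $2Kn$. Integrating the tail bound in \eqref{eq:diag} up to this level and using \eqref{eq:off}, we bound the first expectation by
\[
CN^{-\kappa/2}+Cn^{1-\kappa}\log n\,\max_l\E\big[|v_{t-1,l}|^\alpha;\,t-1<\tau\big].
\]
Taking $D=I$ gives the second claim by induction on $t$, and the first follows.

Let $\rho_t=\frac1n\sum_i|v_{t,i}|^\alpha\mathbf 1\{|v_{t,i}|^2>2K\}$. By \eqref{eq:iso} with $D=I$, we have $\E[\rho_t;t<\tau]\le CN^{-c}$. Jensen's inequality gives $|v^\top Dv|^\kappa\le|v|^{\alpha-2}\,v^\top|D|^\kappa v$. Hence, for every symmetric $D$,
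\begin{equation}\label{eq:jensen}
\frac1n\sum_i|v_{t,i}^\top Dv_{t,i}|^\kappa\le\frac Cn\Tr\big(S_t|D|^\kappa\big)+\|D\|^\kappa\rho_t.
\end{equation}

\medskip\noindent\emph{Step 2: one column at a time.}
At update $k=(t-1)n+l$, $1\le l\le n$, we reveal the $l$-th column $w$ of $\W_t$. Put
\[
A=z_{t-1}S_{t-1},\qquad h=\sqrt{z_{t-1}}\,V_{t-1}w,\qquad H_k=H_{k-1}-\frac An+\frac{hh^\top}{1+q},
\]
starting from $H_0=z_0I$. Then $H_k\succeq0$ and $H_{tn}=z_tS_t$. The left side of \eqref{eq:count} is thus the number of eigenvalues of $H_{mn}$ above $1$.

We consider this update only on the event $\{t\le\tau\}$, which is determined before $\W_t$ is revealed, and we leave its indicator implicit in expectations. On it, $\|A\|\le K$, $\Tr A\le KN$ and $\|A\|_F\le K\sqrt N$. For a symmetric $D$ determined before the update, write
\[
\langle D\rangle=h^\top Dh,\qquad [D]=\tfrac1n\Tr AD,\qquad \{D\}=\langle D\rangle-[D].
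\]
Here $[D]$ is the conditional mean of $\langle D\rangle$. We have
\begin{equation}\label{eq:var}
\E\psi(\{D\})\le\frac{C}{mn}\ \text{ if }\|D\|\le1,\qquad \E\psi(\{D\})\le\frac{CN^{-c}}{mn}\ \text{ if }\Tr|D|\le1.
\end{equation}
Indeed, the off-diagonal part has conditional variance at most $Cn^{-2}\|A^{1/2}DA^{1/2}\|_F^2$. This is at most $CN/n^2\le C/(mn)$ in the first case and $C/n^2\le C/(mnN)$ in the second. By \eqref{eq:diag}, the diagonal part contributes at most $C/(mn)$ times the expectation of \eqref{eq:jensen} at index $t-1$. That expectation is $O(1)$ in the first case and $O(N^{-c})$ in the second.

Within one factor, $H_k$ moves little:
\begin{equation}\label{eq:move}
\E\|H_k-A\|_F\le CN^{1/2-c},\qquad \E|\Tr(H_k-A)|\le CN^{1-c}.
\end{equation}
To prove this, write $(1+q)(H_k-A)=\sum(hh^\top-A/n)-qlA/n$, summing over the first $l$ columns. By \eqref{eq:diag} and \eqref{eq:iso}, the diagonal part of the sum is $O(1)$ in $L^1$, both in Frobenius norm and in trace. The off-diagonal part has second moment at most $2(\Tr A)^2/n\le CNq$ in Frobenius norm, and at most $2\|A\|_F^2/n\le Cq$ in trace. The last term has norm $O(q\sqrt N)$ and trace $O(qN)$.

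\medskip\noindent\emph{Step 3: three potentials.}
Let $r\ge4$ be a large even integer and $L=N^{2/r}$. We write $X\lesssim Y$ if $X\le CL^{C_0}Y$, where $C$ may depend on $r$ but $C_0$ is an absolute constant. Only finitely many $C_0$ occur below, and we choose $r$ so that $L^{C_0}\le N^{c/8}$ for all of them. Fixed powers of $\log N$ are $\lesssim1$. Define
\[
M_p(k)=\Tr\big(H_k(I-H_k)^{-1}\big)^p,\qquad p=1,2,r,
\]
so that $M_p(0)=nq^p$. Call $H_k$ \emph{stable} if $1$ is not an eigenvalue and
\[
|M_1(k)-N|\le N^{1-c/4},\qquad M_2(k)\le2N/\eta,\qquad M_r(k)\le N\log N.
\]

Suppose that $H_{k-1}$ is stable, and let $H$ move along the segment from $H_{k-1}$ to $H^-\coloneqq H_{k-1}-A/n$. Put $G=(I-H)^{-1}$ and $B=G-I$. The bound on $M_r$ and $\|A/n\|\le K/n$ show that $\|G\|,\|B\|\le L$ on the segment. In particular, no eigenvalue crosses $1$ there.

The derivative of $\Tr B^p$ along the segment is $-p[G^2B^{p-1}]$. The second derivative is a sum of boundedly many terms $n^{-2}\Tr(AG^iB^aAG^{i'}B^{a'})$ with $i+i'\le4$ and $a+a'<p$. Work in an eigenbasis of $B$ and use $|\beta|^a|\beta'|^{a'}\le1+\beta^r+\beta'^r$ for its eigenvalues. The two derivatives are then $\lesssim(N+\Tr B^r)/n$ and $\lesssim(N+\Tr B^r)/n^2$ in modulus. So $N+\Tr B^r$ changes only by a factor $1+o(1)$.

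From now on, $G$ and $B$ are evaluated at $H^-$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|M_p(k-1)-\Tr B^p-p[G^2B^{p-1}]\big|\lesssim N/n^2,
\end{equation}
and we also have
\[
\big|[G^2B^{p-1}]\big|\lesssim q,\qquad |[G]|+[G^2]\le Cq,\qquad [I+B^r]\le\frac Cn\big(N+M_r(k-1)\big)\lesssim q.
\]
Next, $H^-G=B$ and $H^-G^2=B+B^2$. For $i=1,2$ we have $\|G^i-I\|_F\lesssim\sqrt N$ and
\[
|\Tr(A-H^-)G^i|\le|\Tr(A-H^-)|+\|A-H^-\|_F\|G^i-I\|_F.
\]
So by \eqref{eq:move}, on the event that $H_{k-1}$ is stable,
\begin{equation}\label{eq:means}
\E\Big|[G]-\frac{M_1(k-1)}n\Big|+\E\Big|[G^2]-\frac{M_1(k-1)+M_2(k-1)}n\Big|\lesssim qN^{-c}.
\end{equation}

Now add the new column. With $\Delta\coloneqq\langle G\rangle-q$,
\begin{equation}\label{eq:sm}
\frac{\det(I-H_k)}{\det(I-H^-)}=\frac{1-\Delta}{1+q},\qquad (I-H_k)^{-1}=G+\frac{Ghh^\top G}{1-\Delta}.
\end{equation}
By interlacing, the number of eigenvalues above $1$ increases by one if $\Delta>1$ and is unchanged if $\Delta<1$. Call the update \emph{good} if
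\[
\langle I+G^2\rangle\le\log^2N,\qquad |1-\Delta|\ge1/\log N,\qquad\text{and}\qquad \Delta>1\iff q|w|^2>1.
\]
Let $\sigma$ be the first update that is not good or ends in an unstable matrix. If there is none, let $\sigma=n\min(\tau,m)$. The event $\{k\le\sigma\}$ is determined before update $k$, and its indicator is also left implicit from here on.

\medskip\noindent\emph{Step 4: w.h.p.\ every update $k\le\sigma$ is good.}
We first compare columns with entries. For fixed $\epsilon'>0$, w.h.p.\ no column has two entries with $qw_i^2>\epsilon'$. In one column, the sum of those $qw_i^2$ that are at most $\epsilon'$ has mean at most $q$ and variance at most $C\epsilon'^{\,2-\kappa}/(mn)$. Apply Chebyshev's inequality and let $\epsilon'\to0$. For every $\epsilon>0$ we find that w.h.p.\ all $mn$ columns satisfy $q|w|^2\le q\max_iw_i^2+\epsilon$. Also, the expected number of entries with $|qw_i^2-1|\le2\epsilon$ is $O(\epsilon)+o(1)$. Consequently, w.h.p.,
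\begin{equation}\label{eq:columns}
\big|q|w|^2-1\big|\ge\frac3{\log N}\ \text{ for all columns},\qquad \#\{w:q|w|^2>1\}=\#\{i:y_i>y\}.
\end{equation}

It now suffices to show that w.h.p.\ $\langle I+G^2\rangle\le\log^2N$ and $|\Delta-q|w|^2|\le2/\log N$ for all $k\le\sigma$. Both $\langle I+G^2\rangle$ and $\Delta-q|w|^2$ have conditional mean $O(q)$. By \eqref{eq:off}, their off-diagonal parts have $\gamma$-th moment $\lesssim(mn)^{-\gamma/2}$. The probability that any of these parts exceeds $1/(2\log N)$ in modulus is therefore $\lesssim N^{-c}$.

For $D=I+G^2$ we have $D^\kappa\preceq C(I+B^r)$, so \eqref{eq:jensen} at index $t-1$ has expectation $O(\log N)$. By \eqref{eq:diag}, the probability that the diagonal part of $\langle I+G^2\rangle$ ever exceeds $\frac12\log^2N$ is $O((\log N)^{1-2\kappa})$.

For the diagonal part of $\Delta-q|w|^2$, the same argument reduces matters to
\begin{equation}\label{eq:diagG}
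\E\,\frac1n\sum_i\Big|\frac{z_{t-1}}q\,v_{t-1,i}^\top Gv_{t-1,i}-1\Big|^\kappa\lesssim N^{-c/4}.
\end{equation}
Let $H^0=H_{(t-2)n}$ if $t\ge2$ and $H^0=H_0$ if $t=1$, and let $G^0=(I-H^0)^{-1}$. With $G^0$ in place of $G$, the left side of \eqref{eq:diagG} vanishes when $t=1$. When $t\ge2$, it obeys the stated bound by \eqref{eq:iso}, because $G^0$ is determined by $\W_1,\dots,\W_{t-2}$ and
\[
z_{t-2}\Tr G^0S_{t-2}=M_1((t-2)n)=N\big(1+O(N^{-c/4})\big).
\]
To return to $G$, apply \eqref{eq:jensen} to $D=G-G^0=G(H^--H^0)G^0$. We have
\[
\tfrac1n\Tr\big(S_{t-1}|D|^\kappa\big)\lesssim\tfrac1n\|S_{t-1}\|_F\|D\|_F\lesssim N^{-1/2}\|H^--H^0\|_F,
\]
which has expectation $\lesssim N^{-c}$ by two applications of \eqref{eq:move}. This proves \eqref{eq:diagG}.

\medskip\noindent\emph{Step 5: w.h.p.\ $H_\sigma$ is stable.}
By \eqref{eq:taylor} and \eqref{eq:sm}, up to errors whose total is $\lesssim1$,
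\begin{equation}\label{eq:incr}
M_p(k)-M_p(k-1)=p\{G^2B^{p-1}\}+p\langle G^2B^{p-1}\rangle\frac{\Delta}{1-\Delta}+R_p.
\end{equation}
Here $R_p$ collects the terms containing the rank-one matrix at least twice. Thus $R_1=0$ and $R_2=\langle G^2\rangle^2/(1-\Delta)^2$. Put
\[
\omega=|\{G\}|+|\{G^2\}|,\qquad \bar\Delta=[G]-q,\qquad Z=\langle I+B^r\rangle.
\]
Then $|\Delta|\le\omega+|\bar\Delta|$, $|\bar\Delta|\le Cq$ and $|\langle G^2B^{p-1}\rangle|\lesssim Z$.

Let $D$ be $G^2B^{p-1}$ or $I+B^r$. Splitting the spectrum of $B$ at modulus $1$ writes $D$ as a matrix of norm at most $4$ plus a matrix of trace norm $\lesssim N$. By \eqref{eq:mart} and \eqref{eq:var}, the martingale formed by the $\{D\}$ satisfies
\begin{equation}\label{eq:err1}
\E\max_{k\le\sigma}\Big|\sum_{k'\le k}\{D\}\Big|\lesssim N^{1-c/2}.
\end{equation}
Let $\sum'$ denote a sum over the good updates $k\le\sigma$. At these $|h|^2\le\log^2N$, so $\{D\}^2\lesssim\psi(\{D\})$ whenever $\|D\|\le1$. Hence \eqref{eq:var} and $mnq^2\le N$ give $\E\sum'\omega^2\lesssim1$ and $\E\sum'(Z+q)^2\lesssim N^{2-c}$. It follows that
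\begin{equation}\label{eq:err2}
\E{\sum}'(Z+q)\,\omega\lesssim N^{1-c/2},\qquad \E{\sum}'(Z+q)\,|\bar\Delta|\lesssim N^{1-c/4}.
\end{equation}
The first bound is Cauchy--Schwarz. For the second, $Z\ge0$ has conditional mean $\lesssim q$, while $\bar\Delta$ is determined before the update and $\E|\bar\Delta|\lesssim qN^{-c/4}$ by \eqref{eq:means}.

At a good update we also have
\begin{equation}\label{eq:coef}
\langle G^2\rangle^i\big(1+|1-\Delta|^{-r}\big)\le Cq+L\omega\qquad(1\le i\le r).
\end{equation}
Indeed, if $\omega\le1/4$, then $|1-\Delta|\ge1/2$ and $\langle G^2\rangle\le Cq+\omega\le1$. Otherwise, the left side is at most a power of $\log N$.

We now work on the event of Step 4 and sum \eqref{eq:incr} up to any $k\le\sigma$.

For $p=1$, the middle term of \eqref{eq:incr} has modulus at most $(Cq+L\omega)|\bar\Delta|+CZ\omega\log N$. By \eqref{eq:means}, \eqref{eq:err1} and the first bound in \eqref{eq:err2},
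\[
|M_1(k)-N|\le\frac{Cq}n\sum_{k'<k}|M_1(k')-N|+\mathcal E,\qquad \E\mathcal E\lesssim N^{1-c/2},
\]
with $\mathcal E$ not depending on $k$. Since $kq/n\le1$, Gronwall's lemma gives $|M_1(k)-N|\le C\mathcal E$. This is w.h.p.\ below $N^{1-c/4}$.

For $p=2$ and $p=r$, the middle term has modulus $\lesssim Z(\omega+|\bar\Delta|)$. So the first two terms of \eqref{eq:incr} contribute $o(N)$, in probability and uniformly in $k$. Moreover $|R_2-[G^2]^2|\lesssim(Z+q)(\omega+|\bar\Delta|)$. By \eqref{eq:means} and \eqref{eq:err2}, the quantity $X_k=1+M_2(k)/N$ satisfies
\[
X_k=1+\frac qn\sum_{k'<k}X_{k'}^2+o(1).
\]
Here $X_{k'}\le1+2/\eta$ and $kq/n\le1-\eta$. Comparing with the solution of $X'=X^2$, Gronwall's lemma yields
\begin{equation}\label{eq:riccati}
1+\frac{M_2(k)}N=\frac1{1-kq/n}+o(1).
\end{equation}
In particular, $M_2(k)\le2N/\eta$ w.h.p.

Finally, $R_r$ is a sum of boundedly many terms $(1-\Delta)^{-i}\prod_{l=1}^i\langle G^2B^{a_l}\rangle$ with $2\le i\le r$ and $\sum_la_l=r-i$. By H\"older's inequality, each product has modulus at most
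\[
\langle G^2\rangle^{i-1}\langle G^2|B|^{r-i}\rangle\le C\langle G^2\rangle^{i-1}Z.
\]
So \eqref{eq:coef} gives $|R_r|\le C(q+L\omega)Z$. Writing $Z=[I+B^r]+\{I+B^r\}$ in the term $qZ$, and using \eqref{eq:err1} and \eqref{eq:err2}, we obtain
\[
M_r(k)\le\frac{Cq}n\sum_{k'<k}\big(N+M_r(k')\big)+o(N).
\]
Hence $M_r(k)\le CN$ w.h.p., and $H_\sigma$ is stable.

\medskip\noindent\emph{Step 6: conclusion.}
By Steps 4 and 5, w.h.p.\ $\sigma=n\min(\tau,m)$ and all updates are good. By \eqref{eq:sm} and \eqref{eq:columns}, w.h.p.\ the following holds for every $t\le\min(\tau,m)$: the number of eigenvalues of $S_t$ above $1/z_t$ equals the number of entries of $\W_1,\dots,\W_t$ whose square exceeds $y$.

To remove $\tau$, apply this with $Ry$ in place of $y$, for a large constant $R$. Since $\Tr S_t$ is a non-negative martingale of mean $n$, with probability at least $1-CR^{-\kappa}-1/K$ we have $y_1\le Ry$ and $\max_t\Tr S_t\le Kn$. Here $C$ does not depend on $K$ or $R$. On this event the count gives $\|S_t\|\le3Ry$ up to and including the stopping time, which therefore does not occur. Thus $\max_t\|S_t\|/y$ is tight. For the original $y$, it follows that $\limsup_n\P(\tau\le m)\to0$ as $K\to\infty$. This proves \eqref{eq:count}.

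For \eqref{eq:lower}, let $\lambda_i=s_i^2/f_m(y)$ be the eigenvalues of $H_{mn}$. By stability and \eqref{eq:riccati},
\[
\sum_i\frac{\lambda_i}{1-\lambda_i}=N(1+o(1)),\qquad \sum_i\frac{\lambda_i}{(1-\lambda_i)^2}=\frac{N(1+o(1))}{1-mq}.
\]
The terms with $i<j$ are $O(L^2)=o(N)$ and can be dropped. If $\lambda_j<1$, each remaining term of the second sum is at most $1/(1-\lambda_j)$ times the corresponding term of the first. Hence $\lambda_j\ge mq-o(1)$, as required.
\end{proof}

Put $m_*\coloneqq n^{(4-\alpha)/(\alpha-2)}$, so that $b/m=c_0^{1/\kappa}(m_*/m)^{1-1/\kappa}$. Combining Theorem~\ref{thm:1} with \eqref{eq:poisson} gives the limit laws.

\begin{corollary*}
Under the assumptions of Theorem~\ref{thm:1}, the following hold jointly for any finite set of indices $j$.
\begin{enumerate}
\item[(i)] If $m/m_*\to0$, which is automatic when $\alpha\le3$, then $s_j^2/b\Rightarrow E_j^{-1/\kappa}$.
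\item[(ii)] If $3<\alpha<4$ and $b/m\to\theta\in(0,\infty)$, then $s_j^2/m\Rightarrow F(\theta E_j^{-1/\kappa})$, where $F(s)=e$ for $s\le1$ and $F(s)=se^{1/s}$ for $s\ge1$. In particular,
\[
\P\big(s_1^2\le m\,se^{1/s}\big)\to\exp\big(-(\theta/s)^\kappa\big)\qquad(s>1).
\]
\item[(iii)] If $3<\alpha<4$ and $m/m_*\to\infty$, then $s_j^2/u_m\to1$ in probability.
\end{enumerate}
\end{corollary*}

We now turn to greater depths, for $\alpha<3$. Put $\delta\coloneqq c_0n^{2-\alpha}$ and $\nu(dy)\coloneqq\kappa y^{-\kappa-1}dy$ on $(0,\infty)$. Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of everything else. Let $\chi_k$ be the sum of the squares of the first $k$ coordinates of $g$, and let $\det_k$ denote the leading principal minor of order $k$. Finally, put $\Phi_0=0$ and
\[
\Phi_k\coloneqq\int\E\big[y\chi_k-\log(1+y\chi_k)\big]\nu(dy)=\frac{\pi\,\E\chi_k^\kappa}{|\sin\pi\kappa|}=\frac{2^\kappa\pi}{|\sin\pi\kappa|}\,\frac{\Gamma(k/2+\kappa)}{\Gamma(k/2)}.
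\]

\begin{theorem}\label{thm:2}
Let $2<\alpha<3$.
\begin{enumerate}
\item[(i)] If $m\delta\to T\in(0,\infty)$, then $(s_j^2/n)_{j\ge1}$, padded with zeros, converges in law in $\ell^1$ to a sequence $\Lambda_1\ge\Lambda_2\ge\dots$ whose terms are all almost surely positive. Its law is the unique law on summable non-increasing sequences with the following property. For every $d$, the matrix $Q=\sum_j\Lambda_jg_jg_j^\top$ is almost surely positive definite and, for all real $\theta_1,\dots,\theta_d$,
\begin{equation}\label{eq:law}
\E\prod_{k=1}^d(\det\nolimits_kQ)^{\mathrm i\theta_k}=\exp\Big(T\!\int\E\Big[\prod_{k=1}^d(1+y\chi_k)^{\mathrm i\theta_k}-1-\mathrm iy\sum_{k=1}^d\theta_k\chi_k\Big]\nu(dy)\Big).
\end{equation}
\item[(ii)] If $m\delta\to\infty$ and $\log m=o(n)$, then for every fixed $j$,
\[
\frac1{m\delta}\log\frac{s_j^2}n\to-(\Phi_j-\Phi_{j-1})\quad\text{in probability.}
\]
\item[(iii)] The stable rank $\|\W\|_F^2/s_1^2$ tends to infinity in probability if $m\delta\to0$. It converges in law to a limit in $(1,\infty)$ in case (i), and tends to $1$ in probability in case (ii).
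\end{enumerate}
\end{theorem}

\begin{proof}
Fix $d$. Let $U$ be a $d\times n$ matrix of independent centred Gaussians of variance $1/n$, independent of the factors, and let $Q_n=U\W\W^\top U^\top$. Given $\W$,
\begin{equation}\label{eq:Qn}
Q_n\overset{\mathrm{law}}=\sum_j\frac{s_j^2}n\,g_jg_j^\top.
\end{equation}
We first find the behaviour of the minors of $Q_n$, and then deduce that of the $s_j$.

Let $O_0$ be obtained from the rows of $U$ by the Gram--Schmidt process. Given a $d\times n$ matrix $O_{t-1}$ with orthonormal rows, put
\[
\xi_t=O_{t-1}\W_t\W_t^\top O_{t-1}^\top-I.
\]
If $\xi_t\succeq-I/2$, write $I+\xi_t=J_tJ_t^\top$ with $J_t$ lower triangular and of positive diagonal, and set $O_t=J_t^{-1}O_{t-1}\W_t$. Otherwise, say that layer $t$ \emph{fails} and set $O_t=O_{t-1}$. If no layer fails, triangularity gives
\begin{equation}\label{eq:minors}
\log\det\nolimits_kQ_n=\log\det\nolimits_k(UU^\top)+\sum_{t=1}^m\log\det\nolimits_k(I+\xi_t).
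\end{equation}
The first term on the right tends to $0$ in probability.

\medskip\noindent\emph{Step 1: the frames look Gaussian.}
Let $a_{t,i}$ be the columns of $\sqrt n\,O_t$, and let $\mu_t=\frac1n\sum_i|a_{t,i}|^\alpha$. Note that $|a_{t,i}|\le\sqrt n$ and $n^{1-\kappa}\mu_t\le d$. Writing $x_{il}/\sqrt n$ for the entries of $\W_t$, we have
\[
I+\xi_t=\frac1n\sum_lp_lp_l^\top,\qquad p_l=\frac1{\sqrt n}\sum_ia_{t-1,i}\,x_{il},
\]
and $a_{t,l}=J_t^{-1}p_l$ unless the layer fails. Given the past $\mathcal F_{t-1}$, the $p_l$ are i.i.d.\ with identity covariance. Truncating the summands of $p_l$ at norm $s$ and taking a fourth moment gives
\begin{equation}\label{eq:ptail}
\P(|p_l|>s\mid\mathcal F_{t-1})\le Cs^{-4}+Cn^{1-\kappa}\mu_{t-1}s^{-\alpha}.
\end{equation}
In particular, $|p_l|^2$ is uniformly integrable. For a large constant $K$, the conditional mean of $p_lp_l^\top\mathbf 1\{|p_l|\le K\}$ is therefore at least $3I/4$. By Hoeffding's inequality, a layer fails with probability at most $Ce^{-n/C}$. So w.h.p.\ no layer fails when $\log m=o(n)$.

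Unless the layer fails, $|a_{t,l}|\le\min(\sqrt2\,|p_l|,\sqrt n)$. Integrating \eqref{eq:ptail}, we get for $K\ge1$
\begin{equation}\label{eq:ui}
\E\,\frac1n\sum_l|a_{t,l}|^\alpha\mathbf 1\{|a_{t,l}|>K\}\le CK^{\alpha-4}+Cn^{1-\kappa}\log n\,\E\mu_{t-1}+o(1).
\end{equation}
By induction, $\sup_t\E\mu_t\le C$. Hence the right side of \eqref{eq:ui} is $CK^{\alpha-4}+o(1)$, uniformly in $t$.

Split $\xi_t=\xi'+\xi''$ into its diagonal and off-diagonal parts, so that
\[
\xi'=\sum_{i,l}\zeta_{il},\qquad \zeta_{il}=a_{t-1,i}a_{t-1,i}^\top\,\frac{x_{il}^2-1}{n^2}.
\]
Given the past, $\sum_{i,l}\E\psi(\|\zeta_{il}\|)\le C\delta\mu_{t-1}$ and $\E\|\xi''\|^2\le C/n$. Since $\alpha<3$, we have $1/n=o(\delta)$. By \eqref{eq:mart},
\begin{equation}\label{eq:xi}
\E\psi(\|\xi'\|)+\E\psi(\|\xi_t\|)\le C\delta.
\end{equation}
Thus $J_t\to I$ in probability. Also $\max_i|a_{t-1,i}/\sqrt n|^\alpha\le n^{1-\kappa}\mu_{t-1}\to0$ in probability, so Lindeberg's theorem applies to $p_l$. By the law of large numbers, the empirical law of the $a_{t,l}$ converges weakly in probability to the law of $g$, uniformly in $t$. This convergence and the bound $CK^{\alpha-4}+o(1)$ also hold for $t=0$, since $O_0$ is Haar distributed.

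\medskip\noindent\emph{Step 2: the effect of one layer.}
Let $\varphi$ be a function on symmetric $d\times d$ matrices, with $\varphi(0)=0$ and bounded derivatives of orders $1$, $2$ and $3$. We claim that, uniformly in $t$,
\begin{equation}\label{eq:gen}
\frac1\delta\,\E[\varphi(\xi_t)\mid\mathcal F_{t-1}]\xrightarrow{\ L^1\ }\mathcal L\varphi\coloneqq\int\E\big[\varphi(y\,gg^\top)-y\,\varphi'(0)(gg^\top)\big]\nu(dy).
\end{equation}
As $\xi_t$ is conditionally centred, we may assume $\varphi'(0)=0$. Then
\[
|\varphi(\xi_t)-\varphi(\xi')|\le C\|\xi''\|\big(\min(1,\|\xi'\|)+\|\xi''\|\big),
\]
which has expectation $O(\sqrt{\delta/n}+1/n)=o(\delta)$. The bounds on the derivatives also give, for all $X$ and $\zeta$,
\[
|\varphi(X+\zeta)-\varphi(X)-\varphi'(X)\zeta-\varphi(\zeta)|\le C\min(1,\|X\|)\,\psi(\|\zeta\|).
\]
Add the $\zeta_{il}$ one at a time, take $X$ to be the current partial sum, and use \eqref{eq:mart}. The conditional means of $\varphi(\xi')$ and $\sum_{i,l}\varphi(\zeta_{il})$ then differ by at most
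\[
C\delta\mu_{t-1}\min\big(1,\sqrt{\delta\mu_{t-1}}\big),
\]
which is $o(\delta)$ in $L^1$ by \eqref{eq:ui}. The second conditional mean equals
\[
\frac\delta n\sum_i\Psi_n(a_{t-1,i}),\qquad \Psi_n(a)=\frac{n^\alpha}{c_0}\,\E\varphi\Big(aa^\top\frac{x^2-1}{n^2}\Big).
\]
The tail assumption and $|\varphi|\le C\psi(\|\cdot\|)$ give $|\Psi_n(a)|\le C|a|^\alpha$, and $\Psi_n(a)\to\int\varphi(y\,aa^\top)\nu(dy)$ locally uniformly. Step 1 now yields \eqref{eq:gen}.

Let $\ell$ be a smooth function that equals $\log(1+s)$ for $s\ge-1/2$ and is constant for $s\le-1$. Let $\ell_k(\xi)$ be the trace of $\ell$ applied to the leading $k\times k$ block of $\xi$. Its derivatives are given by divided differences of $\ell'$, so they are bounded. Moreover, $\ell_k(\xi_t)=\log\det_k(I+\xi_t)$ unless the layer fails, and $\ell_k(y\,gg^\top)=\log(1+y\chi_k)$.

\medskip\noindent\emph{Step 3: proof of (i).}
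Apply \eqref{eq:gen} to $\varphi=\exp(\mathrm i\sum_k\theta_k\ell_k)-1$. The numbers $F_t=\E\prod_{t'\le t}(1+\varphi(\xi_{t'}))$ satisfy $F_t=(1+\delta\mathcal L\varphi)F_{t-1}+o(\delta)$, so $F_m\to e^{T\mathcal L\varphi}$. By \eqref{eq:minors}, the vector $(\log\det_kQ_n)_{k\le d}$ converges in law, and its limiting characteristic function is the right side of \eqref{eq:law}.

Since $\E\sum_js_j^2/n=1$, every subsequence has a further one along which the $s_j^2/n$ and their sum converge jointly in law. Call the limits $\Lambda_j$ and $\Lambda_\infty+\sum_j\Lambda_j$, where $\Lambda_\infty\ge0$. By Skorokhod's theorem we may take this convergence to be almost sure. The sequences are non-increasing with bounded sums, so they converge in $\ell^2$. By \eqref{eq:Qn},
\[
Q_n\Rightarrow Q\coloneqq\Lambda_\infty I+\sum_j\Lambda_jg_jg_j^\top
\]
for every $d$. Thus $Q$ is positive definite and satisfies \eqref{eq:law}.

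By \eqref{eq:law}, $\log\det Q$ has mean $-T\Phi_d$ and variance $CT\Phi_d$, with $C$ depending only on $\kappa$. Since $\Phi_d\ge d^\kappa$, we have $d^{-1}\log\det Q\to-\infty$ in probability as $d\to\infty$. But $\det Q\ge\Lambda_\infty^d$, so $\Lambda_\infty=0$ almost surely. By Scheff\'e's lemma the convergence holds in $\ell^1$. Since $Q$ has rank $d$ for every $d$, all the $\Lambda_j$ are positive.

It remains to show that \eqref{eq:law} determines the law of $\Lambda$. We use the following classical fact: a law on positive definite $d\times d$ matrices that is invariant under orthogonal conjugation is determined by the joint law of its leading principal minors. This is the uniqueness theorem for the spherical transform \cite{Gan64}, because the spherical functions are the orthogonal averages of products of powers of these minors \cite[Chapter~XIV]{FK94}. So \eqref{eq:law} determines the law of $Q$ for every $d$.

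The non-zero eigenvalues of $Q/d$ are those of the infinite matrix $(\sqrt{\Lambda_i\Lambda_j}\,g_i^\top g_j/d)_{i,j}$. Its squared Frobenius distance from $\operatorname{diag}(\Lambda)$ has conditional mean at most $2(\sum_j\Lambda_j)^2/d$. The eigenvalues of $Q/d$ therefore converge in probability to $\Lambda$ as $d\to\infty$, which proves uniqueness.

\medskip\noindent\emph{Step 4: proof of (ii) and (iii).}
We have $\mathcal L\ell_k=-\Phi_k$ and $\ell_k^2\le C\psi(\|\cdot\|)$. So \eqref{eq:gen} gives the conditional means in \eqref{eq:minors}, and \eqref{eq:xi} bounds the variances. In probability,
\begin{equation}\label{eq:lln}
\log\det\nolimits_kQ_n=-m\delta\big(\Phi_k+o(1)\big)+O\big(\sqrt{m\delta}\big)+o(1).
\end{equation}
Let $e_k$ be the $k$-th elementary symmetric function of the $s_j^2/n$. By \eqref{eq:Qn} and the Cauchy--Binet formula, $\det_kQ_n/e_k$ is, given $\W$, a convex combination of squared determinants of standard Gaussian $k\times k$ matrices. Markov's and Jensen's inequalities show that its logarithm is tight. In case (ii), the ratios $r_k=e_k/e_{k-1}$ therefore satisfy
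\[
\frac{\log r_k}{m\delta}\to-(\Phi_k-\Phi_{k-1}).
\]
Since $\kappa>1$, the differences $\Phi_k-\Phi_{k-1}$ increase strictly. Hence $r_{k+1}/r_k\to0$ in probability.

By Newton's inequalities the $r_k$ are non-increasing. If $4r_{k+1}\le\rho\le r_k/4$, then on the circle $|z|=1/\rho$ the term $e_kz^k$ exceeds in modulus the sum of all other terms of $\prod_j(1+zs_j^2/n)$. By Rouch\'e's theorem, exactly $k$ of the $s_j^2/n$ exceed $\rho$. Together with $s_1^2/n\le r_1$, this gives $r_j/4\le s_j^2/n\le4r_j$ w.h.p., which proves (ii).

In case (ii), the stable rank is at most $e_1^2/(e_1^2-2e_2)=1/(1-2r_2/r_1)$, which tends to $1$. In case (i), it converges in law to $\sum_j\Lambda_j/\Lambda_1\in(1,\infty)$. If $m\delta\to0$, then \eqref{eq:lln} shows that $\log e_1$ is tight, while $s_1^2/n\to0$ in probability by Theorem~\ref{thm:1}. This proves (iii).
\end{proof}

\end{document}
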